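# The Limit Map of Implicit PADNet: A Sharp Hölder Barrier for Least-Squares Unrolling with Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled networks with learned priors are often justified by a fixed-point theorem: if the penalty grows like $\gamma^k$ and the $k$-th network moves its input by $O(\gamma^{-k/2})$, then the iterates converge. Liu et al. proved this for their implicit proximal alternating direction network (IPADNet). We determine how far the guarantee can be strengthened for a least-squares fidelity when the Lipschitz constants of the first $k$ networks have product $O(L^k)$, with $L>1$. The map from the data to the limit is Hölder on bounded sets with exponent $\beta=\log\gamma/(\log\gamma+2\log L)$, and this exponent is attained. Conversely, *every* map with a larger Hölder exponent on a compact set is exactly the limit map of an IPADNet made of finite ReLU networks. The converse requires independent measurements, and either a signal dimension that is large compared with their number or finitely many memory coordinates. As a consequence, in underdetermined problems, exact recovery of all priors of box dimension $d$ is impossible with fewer than $2d/(1-\beta)$ linear measurements. Under the same dimension or memory requirement, any larger number of generic measurements suffices.

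## Introduction

Deep unrolling replaces one step of a splitting method by a trained network. The resulting iteration no longer minimizes a known energy, so its convergence needs a separate argument. A widely used one comes from plug-and-play ADMM (Chan, Wang, and Elgendy 2017): increase the penalty, and require the network to move its input less and less. Liu et al. (2018) built IPADNet on this principle. Their Theorem 2 shows that its iterates form a Cauchy sequence, and they regard this as the best possible conclusion without further assumptions.

Later work has developed the theory in two directions. One extends convergence to score-based denoisers and annealed noise levels (Shrestha and Fu 2026; Hurault 2026). The other keeps the parameters fixed and obtains convergence, stability or recovery from contraction and restricted eigenvalue conditions (Ryu et al. 2019; Liu et al. 2021; Ebner and Haltmeier 2024). For general reconstruction maps, a conflict between accuracy and stability is known (Gottschling et al. 2025). We know of no earlier description of the reconstruction maps that an increasing-penalty scheme can compute with expansive networks.

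We study this question for the fidelity
$$f(x;y)=\tfrac12\|Ax-y\|^2,\qquad A\in\mathbb R^{m\times n}.$$
Let $\gamma>1$ be the growth rate of the penalty, and let $L\ge1$ bound the average expansion per network. The answer depends on one number,
$$\beta=\frac{\log\gamma}{\log\gamma+2\log L}. \tag{1}$$

**Sharp Stability:** On bounded sets, the output is $\beta$-Hölder in the data, uniformly in the depth. For $L>1$, a scalar example shows that no larger exponent holds.

**A Matching Converse:** Suppose $L>1$ and $A$ has rank $m$. Every $\beta'$-Hölder map on a compact set, with $\beta'>\beta$, is a limit map once $n$ is large enough in terms of $m,\beta',\gamma,L$. If memory coordinates are allowed, then $n$ is arbitrary and each network can be $L$-Lipschitz. This is the main construction of the paper.

**A Lower Bound on Measurements:** More than $2d$ generic measurements determine every element of a compact prior of box dimension $d$. For IPADNet with $m<n$, the worst-case threshold is larger by the factor $1+\log\gamma/(2\log L)$. The lower bound holds for every measurement matrix and every choice of weights that obeys the two growth restrictions. It is matched in the setting of the converse.

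## Implicit Proximal Alternating Direction Network

**Alternating Direction Scheme:** Fix $\rho_k=\gamma^k\rho_0$ with $\rho_0>0$, and a bounded sequence $\mu_k\ge0$. Put
$$\alpha_k=\rho_k^{-1/2},\qquad \theta=\gamma^{-1/2}.$$
IPADNet is the iteration
$$
\begin{aligned}
u^{k+1}&=\arg\min_u\ f(u;y)+\tfrac{\mu_k}{2}\|u-v^k\|^2+\tfrac{\rho_k}{2}\|u-v^k+\lambda^k\|^2,\\
v^{k+1}&=\mathcal N_k(u^{k+1}+\lambda^k),\\
\lambda^{k+1}&=\lambda^k+u^{k+1}-v^{k+1}.
\end{aligned}\tag{2}
$$
The initial values $v^0,\lambda^0$ may be any Lipschitz functions of $y$. Taking $\mu_k=0$ gives plug-and-play ADMM with a geometric penalty schedule.

**Built-in Networks:** The maps $\mathcal N_k:\mathbb R^n\to\mathbb R^n$ may differ from stage to stage, but they do not depend on $y$. We call a continuous map with finitely many polyhedral affine pieces a *PA map*. Every PA map between Euclidean spaces is computed exactly by a finite ReLU network (Arora et al. 2018).

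**Memory Coordinates:** Unrolled methods often carry extra channels between stages (Adler and Öktem 2018). Here this means running (2) in a larger space, with the matrix $[A\ \ 0]$ and with signals padded by zeros. The result is again an IPADNet.

## Limits of the Convergence Guarantee

### Stability Analysis of IPADNet

**Definition 1.**

- The output at depth $K$ is $v^K(y)$. The *limit map* is $v^\infty(y)=\lim_K v^K(y)$.
- An IPADNet *recovers* a set $\mathcal K$ if $v^\infty(Ax)=x$ for every $x\in\mathcal K$.
- If $N(\mathcal K,\delta)$ is the least number of $\delta$-balls covering $\mathcal K$, then its upper box dimension is $\dim\mathcal K=\limsup_{\delta\to0}\log N(\mathcal K,\delta)/\log(1/\delta)$.

The first condition below is the Architecture Condition of Liu et al. (2018). The second is our additional assumption.

**Condition 1.** (Residual Bound) There is a constant $C_{\mathcal N}$ such that $\|\mathcal N_k(v)-v\|\le C_{\mathcal N}\alpha_k$ for all $k$ and $v$.

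**Condition 2.** (Growth Bound) There are numbers $L_k\ge1$ and $B$ such that $\mathcal N_k$ is $L_k$-Lipschitz and $\prod_{j<k}L_j\le BL^k$ for all $k$.

**Remark 1.** Suppose one $L$-Lipschitz denoiser $\mathcal D$, with $\mathcal D-I$ bounded, is rescaled as $\mathcal N_k(v)=\alpha_k\mathcal D(v/\alpha_k)$. Then both conditions hold. If instead $\mathcal N_k=I-\alpha_k\mathcal G_k$ with uniformly bounded and uniformly Lipschitz units $\mathcal G_k$, then they hold with $L=1$.

All proofs are given in the supplemental material.

**Theorem 1.** (Hölder Stability) *Assume Conditions 1 and 2, and let $Y\subset\mathbb R^m$ be bounded. Then (2) converges, and there is a constant $C$ such that, for all $y,y'\in Y$ and $1\le K\le\infty$,*
$$\|v^K(y)-v^\infty(y)\|\le C\theta^K,\qquad \|v^K(y)-v^K(y')\|\le C\|y-y'\|^\beta .$$

Write $\operatorname{clip}_h$ for coordinatewise truncation to $[-h,h]$.

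**Theorem 2.** (Attainment of the Exponent) *Let $L>1$, $m=n=1$, $A=\sqrt{\rho_0}$ and $v^0=\lambda^0=0$. The networks*
$$\mathcal N_k(v)=v+(L-1)\operatorname{clip}_{\alpha_k}(v)$$
*are $L$-Lipschitz and satisfy Condition 1. Their limit map has $v^\infty(0)=0$ and $v^\infty(y)\ge cy^\beta$ for some $c>0$ and all small $y>0$.*

**Remark 2.** Theorem 2 of Liu et al. assumes that $\nabla f$ is bounded, which we do not need. Our iterates are bounded uniformly over $Y$. Replacing the squared residual by a Huber function with a large threshold therefore leaves them unchanged, so our examples also fall under the original hypothesis.

### Realizing Hölder Maps

**Theorem 3.** (Converse) *Let $L>1$ and $\beta<\beta'\le1$. There is an integer $q=q(m,\beta',\gamma,L)$ with the following property. Let $A$ have rank $m$, let $Y\subset\mathbb R^m$ be compact, and let $R:Y\to\mathbb R^n$ be $\beta'$-Hölder. Initialize $v^0=\lambda^0=0$.*

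*(a) If $n\ge q$, there are PA networks satisfying Conditions 1 and 2 for which $v^\infty=R$ on $Y$.*

*(b) For any $n\ge m$, with $2q$ memory coordinates, there are $L$-Lipschitz PA networks satisfying Condition 1 for which $v^\infty=(R,0)$ on $Y$.*

**Remark 3.** The map $R$ need not have any relation to $A$. In this setting, Conditions 1 and 2 therefore force neither data consistency nor criticality for a prescribed energy. Up to the endpoint exponent, Hölder continuity is all that they say about the limit.

### The Number of Measurements

For $d>0$, put
$$m_*=\frac{2d}{1-\beta}=2d\Big(1+\frac{\log\gamma}{2\log L}\Big),$$
with $m_*=\infty$ when $L=1$.

**Theorem 4.** (Recovery Threshold) *Let $1\le m<n$.*

*(i) Suppose $m<m_*$. There are a countable compact set $\mathcal K\subset\mathbb R^n$ with $\dim\mathcal K\le d$, and positive numbers $r_j\to0$, with the following property. Take any $A\in\mathbb R^{m\times n}$ and any IPADNet satisfying Conditions 1 and 2, with or without memory. For all large $j$ and every depth $1\le K\le\infty$, some $x\in\mathcal K$ satisfies*
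$$\|x\|\le\sqrt{m+1}\,r_j,\qquad \|v^K(Ax)-x\|\ge r_j/3 .$$
*In particular, no such IPADNet recovers $\mathcal K$.*

*(ii) Suppose $m>m_*$. There is $q=q(m,d,\gamma,L)$ with the following property. For every compact $\mathcal K\subset\mathbb R^n$ with $\dim\mathcal K\le d$ and Lebesgue-almost every $A$, the set $\mathcal K$ is recovered by an IPADNet as in Theorem 3(b). If $n\ge q$, it is also recovered by one as in Theorem 3(a). In both cases,*
$$\|v^K(Ax+e)-x\|\le C\big(\theta^K+\|e\|^\beta\big)\qquad(x\in\mathcal K,\ \|e\|\le1,\ K\ge1).$$

### Discussions

Part (i) says that, at every sufficiently small scale $r_j$, the worst-case error is comparable to that of returning zero. Additional stages do not help. For $\gamma=2$ and $L=1.1$, the threshold is about $9.3d$, although any $m>2d$ generically determines the signal. For nonexpansive networks, no $m<n$ suffices in the worst case. Slower penalty growth lowers the threshold, but it also lowers the stability exponent.

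Several ingredients are classical. The balancing of two errors in Theorem 1 is the argument behind Bernstein's inverse approximation theorem. The Hölder exponent $1-2d/m$ for inverses of generic projections, and examples limiting it, belong to the theory of Mañé projections (Ben-Artzi et al. 1993; Hunt and Kaloshin 1999). We prove the versions we need, and the new content of Theorem 4 is their transfer to IPADNet in both directions.

The proof of Theorem 3 uses general position and multiscale coding in the spirit of Assouad (1983). Bartlett, Evans, and Long (2018) factor smooth bi-Lipschitz maps into near-identity maps. Our targets may be nondifferentiable and noninjective, so the code must retain information while its amplitude tends to zero.

The results have limits. Theorem 3 is an existence statement, with networks that are not convolutional and whose size grows with $k$. Its constant $C_{\mathcal N}$ depends on $R$. We do not settle the endpoints $\beta'=\beta$ and $m=m_*$. We also leave open whether the bound $L_k\le L$ at every stage can be achieved without memory.

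## Conclusions

For least squares under a Lipschitz growth bound, fixed-point convergence of IPADNet improves to Hölder stability with the exponent (1), and to no larger exponent. With enough ambient dimension or memory, every Hölder map with a larger exponent occurs as a limit. Together these facts locate the worst-case number of measurements needed for exact recovery.

## Supplemental Material

### Preliminaries

Positive constants $c,C$ may depend on the fixed data, including the dimensions. They do not depend on stage indices, scales or points. For a pair $y,y'$ and a map $Z$, write
$$\Delta Z=Z(y)-Z(y'),\qquad t=\|y-y'\| .$$

**Lemma 1.** *Put $M=A^\top A$ and $z^k=u^{k+1}+\lambda^k$. Define*
$$F_k=\big((\rho_{k+1}+\mu_{k+1})I+M\big)^{-1},\qquad E_k=F_k(\rho_{k+1}I-M).$$
*Then*
$$z^{k+1}=E_k\mathcal N_k(z^k)+F_k\big((\mu_{k+1}I+M)z^k+A^\top y\big), \tag{3}$$
*or equivalently*
$$z^{k+1}=z^k+E_k\big(\mathcal N_k(z^k)-z^k\big)-F_k(Mz^k-A^\top y). \tag{4}$$
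*Moreover, $\|E_k\|\le1$, $\|I-F_kM\|\le1$ and $\|F_k\|+\|I-E_k\|\le C\gamma^{-k}$.*

*Proof.* By (2), $\lambda^{k+1}=z^k-v^{k+1}$ and $u^{k+2}=z^{k+1}-z^k+v^{k+1}$. The optimality condition for $u^{k+2}$ is therefore
$$M(z^{k+1}-z^k+v^{k+1})-A^\top y+\mu_{k+1}(z^{k+1}-z^k)+\rho_{k+1}(z^{k+1}-v^{k+1})=0 .$$
This rearranges to (3) and (4). The norm bounds follow by diagonalizing $M$. ∎

The next lemma is a PA form of McShane's (1934) extension.

**Lemma 2.** *Let $Q$ be a cube, and let $Z,G:Q\to\mathbb R^n$ be PA maps with $\|G\|\le h$ and $\|\Delta G\|\le\Lambda\|\Delta Z\|$ for all pairs. There is an $n\Lambda$-Lipschitz PA map $\widehat G$ on $\mathbb R^n$ with $\widehat G\circ Z=G$ and $\|\widehat G\|\le\sqrt n\,h$.*

*Proof.* Define its coordinates by
$$\widehat G_l(z)=\operatorname{clip}_h\Big(\min_{y\in Q}\big\{G_l(y)+\sqrt n\,\Lambda\|z-Z(y)\|_\infty\big\}\Big).$$
At $z=Z(y_0)$, the hypothesis shows that the minimum is $G_l(y_0)$. Each coordinate is $\sqrt n\Lambda$-Lipschitz and bounded by $h$.

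Divide $Q$ into finitely many polytopes on which $Z$ and $G$ are affine. On each polytope, the minimum is the value of a linear program with right-hand side affine in $z$, so it is PA in $z$. Finite minima and clipping preserve this property. ∎

### Proof of Theorem 1

The map $z^0$ is Lipschitz in $y$. By (4) and Condition 1,
$$\|z^{k+1}\|\le\|z^k\|+C\theta^k+C\gamma^{-k}$$
on $Y$. Thus $z^k$ is uniformly bounded, and (4) gives $\|z^{k+1}-z^k\|\le C\theta^k$.

We also have $v^{k+1}-z^k=-\lambda^{k+1}=O(\theta^k)$. Hence (2) converges and
$$\|v^K-z^k\|\le C\theta^k\qquad(0\le k<K\le\infty). \tag{5}$$
This proves the first estimate.

Since $L_k\ge1$, equation (3) gives
$$\|\Delta z^{k+1}\|\le L_k(1+C\gamma^{-k})\|\Delta z^k\|+C\gamma^{-k}t .$$
Divide by $\prod_{j\le k}L_j\ge1$ and use $\sum_k\gamma^{-k}<\infty$. We obtain $\|\Delta z^k\|\le Ct\prod_{j<k}L_j$. Consequently, both $\|\Delta z^k\|$ and $\|\Delta v^k\|$ are at most $CL^kt$.

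Combining these bounds with (5) when $k<K$, we have
$$\|\Delta v^K\|\le C(L^kt+\theta^k)\qquad\text{for every }k\ge0 .$$
For $0<t<1$, take the least $k$ with $(\theta/L)^k\le t$. Since $\theta=(\theta/L)^\beta$, both terms are $O(t^\beta)$. For $t\ge1$, use the boundedness of $Y$. ∎

### Proof of Theorem 2

The two conditions on the networks are immediate, and $y=0$ gives the zero sequence.

Here $M=\rho_0<\rho_{k+1}$, so $0<E_k\le1$ and $\pi:=\prod_kE_k>0$. For $y>0$, we have $z^0=c_0y$ with $c_0>0$. Equation (3) gives
$$z^{k+1}\ge E_k\mathcal N_k(z^k)\ge E_kz^k>0 .$$
Thus there is a first $K$ with $z^K>\alpha_K$, and $K\ge1$ when $y$ is small.

Before time $K$, the network multiplies its input by $L$. Therefore
$$\pi c_0L^{K-1}y\le z^{K-1}\le\alpha_{K-1}.$$
It follows that $(\theta/L)^{K-1}\ge cy$, and hence $\theta^{K-1}\ge cy^\beta$. Finally, $v^\infty(y)\ge\pi z^K\ge\pi\alpha_K\ge cy^\beta$. ∎

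### Proof of Theorem 3

We approximate $R$ by PA embeddings at finer and finer scales. Each embedding separates observations well enough to compute the next one. The networks perform these transitions and cancel the effect of the fidelity step.

Extend $R$ coordinatewise to a $\beta'$-Hölder map on $\mathbb R^m$ (McShane 1934). Fix a cube $Q\supset Y$.

**Step 1: Cancelling the fidelity step.** With identity networks and zero initialization, $z^k=J_ky$ for matrices $J_k$. By (4), these converge to a matrix $J$, with $\|J-J_k\|\le C\gamma^{-k}$. The same recursion gives
$$I-AJ_k=\prod_{j=0}^k\Big(I+\frac{AA^\top}{\rho_j+\mu_j}\Big)^{-1}.$$
Since $AA^\top$ is positive definite, this product has norm at most $1-c$. Thus $\|J_ky\|\ge c\|y\|$ and $\|Jy\|\ge c\|y\|$.

A *path* consists of PA maps $Z_j$ on $Q$ and $\ell_j$-Lipschitz PA maps $T_j$ on the ambient space, with $\ell_j\ge1$, such that
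$$Z_0(y)=Jy,\qquad Z_{j+1}=T_j\circ Z_j,$$
$$\sup_z\|T_j(z)-z\|\le C\theta^j,\qquad \|\Delta Z_j\|\ge c\,\theta^{3j/2}t . \tag{6}$$
Shifting the index by a fixed amount changes only the constants in (6). We may therefore assume that $T_0=I$.

**Lemma 3.** *Given a path and any sufficiently large $k_0$, there are PA networks satisfying Condition 1 such that $v^\infty=\lim_jZ_j$ on $Q$. They are the identity for $k<k_0$, and*
$$\operatorname{Lip}(\mathcal N_{k_0+j})\le\ell_j\big(1+C\gamma^{-k_0}\theta^{j/2}\big),$$
*where $C$ is independent of $k_0$.*

*Proof.* Take $k_0$ so large that $\|E_k^{-1}-I\|\le C\gamma^{-k}$ for $k\ge k_0$. Put $\widetilde Z_0(y)=J_{k_0}y$ and $\widetilde Z_j=Z_j$ for $j\ge1$. With $k=k_0+j$, define
$$h_j(y)=Z_{j+1}(y)-T_j(\widetilde Z_j(y))+F_k\big(M\widetilde Z_j(y)-A^\top y\big).$$
The difference of the first two terms is $(J-J_{k_0})y$ when $j=0$, and zero otherwise. The maps $Z_j$ are uniformly bounded by (6). Hence $\|h_j\|\le C\gamma^{-k}$, and
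$$\|\Delta h_j\|\le C\gamma^{-k}\big(\|\Delta\widetilde Z_j\|+t\big)\le C\gamma^{-k_0}\theta^{j/2}\|\Delta\widetilde Z_j\| .$$

Let $\widehat h_j$ be the extension given by Lemma 2, and set
$$\mathcal N_k(z)=z+E_k^{-1}\big(T_j(z)-z+\widehat h_j(z)\big).$$
By (4) and induction, $z^{k_0+j}=\widetilde Z_j(y)$. The network moves its input by at most $C\theta^j$, which gives Condition 1 with a constant depending on $k_0$. The Lipschitz bound follows from
$$\mathcal N_k=T_j+(E_k^{-1}-I)(T_j-I)+E_k^{-1}\widehat h_j .\qquad∎$$

Fix for now any $\ell\in(1,L)$. By Lemma 3, it suffices to construct a path converging to the target with
$$\text{(a)}\ \ \prod_{j<k}\ell_j\le C\ell^k,\qquad\qquad\text{(b)}\ \ \ell_j\le\ell\ \text{ for all }j .$$

**Step 2: Choosing the scales.** Choose $\sigma\in(\beta,\beta')$. The inequality $\sigma>\beta$ is equivalent to $1-\sigma<\sigma\log L/\log(1/\theta)$. We can therefore choose $\ell$ close to $L$, then $\varepsilon>0$ small, and then $\eta>0$ small, so that
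$$\eta+\varepsilon(1-\sigma)<\frac{\sigma\varepsilon}{1+\varepsilon}\,\frac{\log\ell}{\log(1/\theta)},\qquad (1+\varepsilon)(\sigma+\eta)<\min\{\beta',3\sigma/2\}. \tag{7}$$
Put $s=2m+2$ and $q=s-1+\lceil ms/\eta\rceil$. Define
$$r_i=e^{-(1+\varepsilon)^i},\qquad j_i=\Big\lfloor\frac{\sigma\log(1/r_{i-1})}{\log(1/\theta)}\Big\rfloor,\qquad N_i=j_{i+1}-j_i,\qquad \Lambda_i=r_i^{-\eta-\varepsilon(1-\sigma)} .$$
*Block $i$* consists of the $N_i$ steps with $j_i\le j<j_{i+1}$. We have
$$N_i=\frac{\sigma\varepsilon}{1+\varepsilon}\,\frac{\log(1/r_i)}{\log(1/\theta)}+O(1).$$
Thus (7) gives
$$\Lambda_i\ell^{-N_i}\to0, \tag{8}$$
and, throughout block $i$,
$$r_i^\sigma\le\theta^j,\qquad \theta^{3j/2}\le Cr_i^{\sigma+\eta}. \tag{9}$$

**Step 3: Approximating by embeddings.**

**Lemma 4.** *Let $q'\ge q$, and let $H:\mathbb R^m\to\mathbb R^{q'}$ be $\beta'$-Hölder. For every $0<r\le1$, there is a PA map $P:Q\to\mathbb R^{q'}$ with*
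$$\|P-H\|\le Cr^\sigma,\qquad \operatorname{Lip}(P)\le Cr^{\sigma-1},\qquad \|\Delta P\|\ge c\,r^{\sigma+\eta}\min\{1,t/r\}. \tag{10}$$

*Proof.* Use the standard triangulation of the cubical grid of side $r$, with hat functions $\varphi_w$. The simplices meeting $Q$ have $O(r^{-m})$ vertices $w$. Choose $p_w$ independently and uniformly in the ball of radius $r^\sigma$ about $H(w)$, and put
$$P=\sum_w\varphi_wp_w .$$
The first two bounds hold for every outcome.

Fix a vertex $w$ and at most $s-1$ other vertices, and condition on the points assigned to the latter. The probability that $p_w$ is within $\xi r^\sigma$ of their linear span is at most $C\xi^{q'-s+1}$. There are $O(r^{-ms})$ such choices, and $\eta(q'-s+1)\ge ms$. For $\xi=cr^\eta$ with $c$ small, some outcome therefore avoids all these events. For that outcome,
$$\Big\|\sum_wa_wp_w\Big\|\ge c\,r^{\sigma+\eta}\max_w|a_w|$$
whenever at most $s$ coefficients are nonzero.

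Apply this with $a_w=\varphi_w(y)-\varphi_w(y')$.

- If $t>2\sqrt m\,r$, no hat function is positive at both points. Hence $\max|a_w|\ge1/(m+1)$.
- Otherwise, use $y-y'=\sum_wa_w(w-y)$. Every contributing vertex satisfies $\|w-y\|\le3\sqrt m\,r$, so $\max|a_w|\ge ct/r$.

This proves the last bound. ∎

Let $P_i$ be a map from Lemma 4 at scale $r_i$. We record two consequences. Since $Q$ is bounded, (9) and (10) imply
$$\|\Delta P_i\|\ge c\,\theta^{3j/2}t\qquad\text{throughout block }i. \tag{11}$$
Also, if $\|D\|\le Cr_i^\sigma$ and $\operatorname{Lip}(D)\le Cr_{i+1}^{\sigma-1}$, then
$$\|\Delta D\|\le Cr_i^\sigma(r_i/r_{i+1})^{1-\sigma}\min\{1,t/r_i\}\le C\Lambda_i\|\Delta P_i\| . \tag{12}$$

**Step 4: Proof of (a).** Apply Lemma 4 with $H=R$ and $q'=n$. Throughout block $i$, let the state be $Z_j=P_i$. Use the identity at every step except the last. At the last step, use $I+\widehat D$, where Lemma 2 extends $D=P_{i+1}-P_i$ as a function of $P_i$.

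By (12) and (8), this last map has Lipschitz constant at most $1+C\Lambda_i\le\ell^{N_i}$ for all $i\ge i_0$, with $i_0$ large. Its displacement is $O(r_i^\sigma)$. Thus (9) and (11) give (6).

One initial step, again supplied by Lemma 2, takes $Jy$ to $P_{i_0}$. The resulting path converges to $R$ and satisfies $\prod_{j<k}\ell_j\le C\ell^k$.

**Step 5: Proof of (b).** Apply Lemma 4 with $H=0$ and $q'=q$, and write $\|P_i\|\le b_i:=Cr_i^\sigma$. Let $\Psi_i$ be the PA interpolant of $R$ on the grid of side $r_i$. Then
$$\|\Psi_i-R\|\le Cr_i^{\beta'},\qquad \operatorname{Lip}(\Psi_i)\le Cr_i^{\beta'-1}.$$

Divide the memory into two registers of dimension $q$. Block $i$ starts at $(\Psi_i,P_i,0)$, up to exchanging the registers. It performs four operations.

1. *Write.* In one step, add $\ell^{-(N_i-3)}P_{i+1}$ to the empty register. By (12), (8) and Lemma 2, this is done by $I+\widehat G$ with $\operatorname{Lip}(\widehat G)\to0$ as $i\to\infty$.

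2. *Amplify.* Apply $w\mapsto w+(\ell-1)\operatorname{clip}_{b_i}(w)$ to that register $N_i-3$ times. Each step is $\ell$-Lipschitz. The register now contains $P_{i+1}$.

3. *Update.* In one step, add $D=\Psi_{i+1}-\Psi_i$ to the signal coordinates. We have
$$\|\Delta D\|\le Cr_i^{\beta'}\min\{1,t/r_{i+1}\}\le Cr_i^{\beta'-(1+\varepsilon)(\sigma+\eta)}\|\Delta P_{i+1}\| .$$
The exponent is positive by (7). Lemma 2 again gives a step $I+\widehat G$ with $\operatorname{Lip}(\widehat G)\to0$.

4. *Erase.* Apply the $1$-Lipschitz map $w\mapsto w-\operatorname{clip}_{b_i}(w)$ to the old register. The state becomes $(\Psi_{i+1},0,P_{i+1})$.

For $i\ge i_0$, with $i_0$ large, all $N_i$ steps are $\ell$-Lipschitz. Each has displacement $O(r_i^\sigma)$, and its input contains $P_i$ in one register. Thus (9) and (11) give (6).

It remains to reach block $i_0$. Follow the two line segments
$$(Jy,0,0)\ \longrightarrow\ (Jy,P_{i_0},0)\ \longrightarrow\ (\Psi_{i_0},P_{i_0},0).$$
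Every map $Z$ on these segments satisfies $\|\Delta Z\|\ge ct$, with a common $c$. By Lemma 2, a sufficiently fine finite subdivision consists of $\ell$-Lipschitz steps with bounded displacement.

The complete path converges to $(R,0,0)$. Choosing $k_0$ large in Lemma 3 makes every network $L$-Lipschitz. ∎

### Proof of Theorem 4

**Part (i).** The inequality $m<m_*$ means that $\beta>1-2d/m$. Choose
$$\max\{0,1-2d/m\}<\kappa<\beta,\qquad r_j=4^{-j\kappa/(1-\kappa)} .$$
Define
$$D_j=\Big\{\sum_{i=1}^j\epsilon_i4^{-i}:\epsilon_i\in\{0,1\}\Big\},\qquad S_j=\{0,\pm1\}\cup\pm D_j\cup\pm2D_j .$$
In the first $m+1$ coordinates of $\mathbb R^n$, put
$$\mathcal K_j=r_j\big\{x\in S_j^{m+1}:x_l\in\{0,\pm1\}\text{ for some }l\big\},\qquad \mathcal K=\{0\}\cup\bigcup_{j\ge1}\mathcal K_j .$$
This set is countable and compact.

We first bound its dimension. For $\xi\le1$, we have $N(S_j,\xi)\le C\min\{\xi^{-1},4^j\}^{1/2}$. The set $\mathcal K_j$ is a union of $3(m+1)$ copies of $r_jS_j^m$. Therefore, for $\delta\le r_j$,
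$$N(\mathcal K_j,\delta)\le C\min\{r_j/\delta,4^j\}^{m/2}\le C\big((r_j/\delta)^{1-\kappa}4^{j\kappa}\big)^{m/2}=C\delta^{-(1-\kappa)m/2}.$$
Only $O(\log(1/\delta))$ indices have $r_j\ge\delta$, and the remaining sets are covered by $O(1)$ balls. Hence $\dim\mathcal K\le(1-\kappa)m/2\le d$.

Now take any $A$. Its kernel contains a vector $w$ supported on the first $m+1$ coordinates, with $\|w\|_\infty=|w_l|=1$ for some $l$. Base-four expansion gives
$$D_j+2D_j=\{0,4^{-j},\dots,1-4^{-j}\}.$$
For each of the other $m$ coordinates $i$, choose $a_i,b_i\in D_j$ such that $a_i+2b_i$ is within $4^{-j}$ of $|w_i|$. Define $x,x'\in\mathcal K_j$ by
$$x_l=r_jw_l,\quad x'_l=0,\qquad x_i=r_j\operatorname{sgn}(w_i)a_i,\quad x'_i=-2r_j\operatorname{sgn}(w_i)b_i .$$
Then $\|x-x'\|\ge r_j$. Since $Aw=0$,
$$\|A(x-x')\|\le\|A\|\sqrt m\,r_j4^{-j}=\|A\|\sqrt m\,r_j^{1/\kappa}.$$
Theorem 1, applied in the padded space if there is memory, gives
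$$\|v^K(Ax)-v^K(Ax')\|\le Cr_j^{\beta/\kappa}\le r_j/3$$
for all large $j$, uniformly in $K$. By the triangle inequality, one of the two reconstruction errors is at least $r_j/3$.

**Part (ii).** Choose $\beta'\in(\beta,1-2d/m)$, and then $d'>d$ with $m(1-\beta')>2d'$. We use the Borel–Cantelli argument of Hunt and Kaloshin (1999).

Let $A$ have independent standard Gaussian entries, and put $\delta_j=2^{-j/\beta'}$. Cover $\mathcal K$ by $O(\delta_j^{-d'})$ balls of radius $\delta_j$ with centers in $\mathcal K$. For two centers $a,a'$ at distance at least $2^{-j}$,
$$\Pr\big(\|A(a-a')\|\le j\delta_j\big)\le Cj^m\delta_j^{m(1-\beta')} .$$
The sum over all such pairs and all $j$ is finite. Almost surely, none of these events occurs for large $j$.

Suppose that $x,x'\in\mathcal K$ and $\|x-x'\|\ge3\cdot2^{-j}$. Their centers are at least $2^{-j}$ apart. Thus, for all $j\ge j_0(A)$,
$$\|A(x-x')\|\ge(j-2\|A\|)\delta_j\ge\delta_j .$$
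Taking the least eligible $j\ge j_0(A)$ gives $\|x-x'\|\le C\|A(x-x')\|^{\beta'}$.

So $A$ has a $\beta'$-Hölder inverse on $Y=A\mathcal K$, and it has rank $m$ almost surely. Apply Theorem 3 to this inverse. The error estimate follows from Theorem 1 on the unit neighborhood of $Y$. ∎
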